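# A Short Proof of Global Convergence for Affine Conjugate Inexact Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A short and complete proof is given of the global convergence theorem of Deuflhard and Weiser for damped *Newton–Galerkin methods*. The theorem concerns a convex $C^2$-functional on an open convex subset of a Banach space. It assumes an *affine conjugate* Lipschitz condition and a closed bounded initial level set on which the second derivative is uniformly positive. The corrections must have bounded relative error, and the damping factors must keep a fixed distance from both ends of the interval of guaranteed descent. The proof rests on one two-sided Taylor estimate. Its upper half gives descent and an explicit range of damping factors. Its lower half makes the level sets of the iterates shrink to a point. No compactness argument, strong or weak, is needed, and the existence of the minimum point is part of the conclusion.

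**Key words.** inexact Newton methods, damping, affine conjugacy, convex minimization, global convergence

**AMS subject classification.** 49M15, 65J15, 65K10

## 1 Introduction

Many nonlinear elliptic PDEs can be written as *convex minimization problems* in function space. When Newton's method is applied to them, the corrections must be *damped* far from the solution, and they are available only as *Galerkin approximations*. DEUFLHARD AND WEISER [2] analyzed both effects in local energy norms. Their main result [2, Theorem 2.4] assumes a closed bounded level set, a uniformly positive second derivative on it, an affine conjugate Lipschitz condition, and bounded relative errors of the corrections. It asserts convergence for all damping factors in $[\varepsilon,\min(1,\lambda^k_{\max}-\varepsilon)]$, where $\lambda^k_{\max}$ is the positive zero of a cubic model and $\varepsilon>0$ is small.

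In [2], the minimum point is first obtained from reflexivity. A cubic descent estimate is then derived for exact corrections and carried over to inexact ones. The global step is only outlined: it uses a polygonal bound for the cubic, whose details are omitted, and then compactness of the level set. Compactness holds in finite dimension (for this setting see also [1, Section 3.4]). In infinite dimension it fails, because the level set contains a neighborhood of the minimum point. A complete proof must also show that, for one fixed $\varepsilon$, the range of damping factors never becomes empty.

Related convergence results follow two lines:

a) In a *fixed norm*, HEID AND WIHLER [5] treat strongly monotone, globally Lipschitz continuous operators. Their damping factors are restricted by the corresponding constants.

b) In *local norms*, the theory of self-concordance of NESTEROV AND NEMIROVSKII [6] has been adapted to cubic models. HANZELY ET AL. [4] prove convergence of the functional values in finite dimension for the damping factor that is optimal for the model. ZOZOULENKO ET AL. [8] extend this to inexact directions in Hilbert space and to fixed fractions of that factor. They assume a minimum point and a bound on its local distance from the iterates, and argue by a contraction inequality and recurrence lemmas.

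These results do not cover the whole range of damping factors in [2].

The proof below derives the whole theorem from one Taylor estimate, in two short lemmas. A parabola replaces the polygon and also bounds $\lambda^k_{\max}$ from below. Nested level sets replace both the existence theorem and the compactness argument. Exact and inexact corrections are treated together. Two of the ingredients are known. The upper half of the Taylor estimate is in [2], and its two-sided form is in [4, Lemma 2]. The argument for Lemma 2.2, including the radius, is the one by which RENEGAR [7, Section 2.2] locates the minimizer of a self-concordant function. The contribution here is the observation that these, together with the parabola, suffice. Everything needed from them is proved below.

Section 2 contains the entire proof. Section 3, which the proof does not need, draws a linear convergence rate from the same two lemmas.

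## 2 Affine Conjugate Proof of Global Convergence

Let $X$ be a real Banach space, $D\subset X$ open and convex, and $f\in C^2(D)$ convex. With $F:=f'$ and a starting point $x^0\in D$, write

$$\|v\|_x:=\langle F'(x)v,v\rangle^{1/2},\qquad \mathcal L(x):=\{y\in D\mid f(y)\le f(x)\},\qquad \mathcal L_0:=\mathcal L(x^0).$$

The following assumptions, with constants $\alpha>0$ and $\omega\ge0$, are in force throughout.

**(A1)** $\mathcal L_0$ is closed in $X$, and $G:=f(x^0)-\inf_D f$ is finite.

**(A2)** $\|v\|_x^2\ge\alpha\|v\|^2$ for all $x\in\mathcal L_0$ and $v\in X$.

**(A3)** $\big|\langle (F'(y)-F'(x))(y-x),\,y-x\rangle\big|\le\omega\|y-x\|_x^3$ for all $x,y\in D$.

They follow from the hypotheses of [2, Theorem 2.4]. If $\mathcal L_0$ is bounded, then $G<\infty$, since $f$ lies above its tangent at $x^0$. Assumption (A2) is the uniform positivity. Assumption (A3) results from the Lipschitz condition of [2],

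$$\|F'(x)^{-1/2}(F'(y)-F'(x))(y-x)\|\le\omega\|y-x\|_x^2,$$

by pairing with $y-x$.

For $x\in\mathcal L_0$, the norm $\|\cdot\|_x$ is an equivalent Hilbert norm on $X$. Hence the *Newton correction* $\Delta x=-F'(x)^{-1}F(x)$ exists, and

$$|\langle F(x),v\rangle|\le\eta(x)\,\|v\|_x\qquad\text{with}\quad \eta(x):=\|\Delta x\|_x. \tag{2.1}$$

A *Galerkin correction* at $x$ is any $d\in X$ with $\langle F'(x)d,\,d-\Delta x\rangle=0$, that is,

$$\langle F(x),d\rangle=-\|d\|_x^2. \tag{2.2}$$

This includes $d=\Delta x$. To such a $d$ we attach the numbers

$$h:=\omega\|d\|_x,\qquad \Lambda:=\frac{4}{1+\sqrt{1+8h/3}}\le2,\qquad\text{which satisfy}\quad \frac1\Lambda=\frac12+\frac{h\Lambda}{6}. \tag{2.3}$$

In [2], the number $\Lambda$ is called $\lambda_{\max}$.

For $x,\,x+v\in D$, Taylor's formula and (A3) with $y=x+sv$ give our basic estimate

$$\begin{aligned}\Big|f(x+v)-f(x)-\langle F(x),v\rangle-\tfrac12\|v\|_x^2\Big|&=\Big|\int_0^1(1-s)\big\langle (F'(x+sv)-F'(x))v,v\big\rangle\,ds\Big|\\&\le\omega\|v\|_x^3\int_0^1(1-s)s\,ds=\frac\omega6\|v\|_x^3.\end{aligned} \tag{2.4}$$

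We first use it to bound $f$ from *above*.

**Lemma 2.1** *Let $d$ be a Galerkin correction at $x\in\mathcal L_0$. For $0\le\lambda\le\Lambda$, the point $x+\lambda d$ lies in $\mathcal L_0$, and*

$$f(x)-f(x+\lambda d)\ \ge\ \lambda\Big(1-\frac\lambda2-\frac{h\lambda^2}{6}\Big)\|d\|_x^2\ \ge\ \frac{\lambda(\Lambda-\lambda)}{\Lambda}\,\|d\|_x^2. \tag{2.5}$$

*Moreover, $\Lambda\ge 2/(1+\omega\sqrt G)$.*

**Proof.** Let $\lambda\in[0,\Lambda]$ with $x+\lambda d\in D$. The first inequality is (2.4) with (2.2). The second holds because $\frac12+\frac{h\lambda}6\le\frac1\Lambda$ by (2.3). In particular, $x+\lambda d\in\mathcal L_0$. As $D$ is open and $\mathcal L_0$ is closed, the set of these $\lambda$ is both open and closed in $[0,\Lambda]$. It contains $0$, so it is the whole interval.

At $\lambda=\Lambda/2$, (2.5) gives $\Lambda\|d\|_x^2\le4G$. Since $\Lambda\le2$, it follows that $\Lambda\|d\|_x\le3\sqrt G$. Now (2.3) yields $1/\Lambda\le(1+\omega\sqrt G)/2$. ∎

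Next we use (2.4) to bound $f$ from *below*.

**Lemma 2.2** *Let $x\in\mathcal L_0$ and $3\omega\eta(x)<1$. Then $\|y-x\|_x\le3\eta(x)$ for all $y\in\mathcal L(x)$.*

**Proof.** Otherwise the convex set $\mathcal L(x)$ contains a point $z$ whose distance $r=\|z-x\|_x$ satisfies $r>3\eta(x)$ and $\omega r\le1$. But then (2.4) and (2.1) give

$$0\ \ge\ f(z)-f(x)\ \ge\ -\eta(x)\,r+\frac{r^2}2-\frac{r^2}6\ =\ r\Big(\frac r3-\eta(x)\Big)\ >\ 0.\qquad ∎$$

We can now turn to the *damped inexact Newton iteration*

$$x^{k+1}=x^k+\lambda_kd^k,\qquad \|\Delta x^k-d^k\|_{x^k}\le\bar\delta\,\|d^k\|_{x^k},\qquad k=0,1,\dots, \tag{2.6}$$

where $d^k$ is a Galerkin correction at $x^k$ and $\bar\delta\ge0$ is any fixed number. The exact method is the case $\bar\delta=0$. Let $\Lambda_k$ belong to $d^k$ by (2.3), and put $\eta_k:=\eta(x^k)$.

**Theorem 2.3** *Assume (A1)–(A3), and let*

$$0<\varepsilon\le\varepsilon_0:=\frac1{1+\omega\sqrt G}.$$

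*Then $f$ has a unique minimum point $x^*$. In every step of (2.6), the range $[\varepsilon,\min(1,\Lambda_k-\varepsilon)]$ is nonempty. For any damping factors in this range, and more generally for any $\lambda_k\in[\varepsilon,\Lambda_k-\varepsilon]$, the iterates remain in $\mathcal L_0$ and converge to $x^*$ in the norm of $X$.*

**Proof.** If $x^k\in\mathcal L_0$, then Lemma 2.1 gives $\Lambda_k\ge2\varepsilon$ and $x^{k+1}\in\mathcal L_0$. Since also $\varepsilon\le1$, the range is nonempty and the iteration is well defined.

Both $\lambda_k$ and $\Lambda_k-\lambda_k$ are at least $\varepsilon$, and one of them is at least $\Lambda_k/2$. By Pythagoras, $\eta_k^2\le(1+\bar\delta^2)\|d^k\|_{x^k}^2$. Thus (2.5) gives

$$f(x^k)-f(x^{k+1})\ \ge\ \frac\varepsilon2\,\|d^k\|_{x^k}^2\ \ge\ \frac{\varepsilon\,\eta_k^2}{2(1+\bar\delta^2)}. \tag{2.7}$$

The left hand sides sum to at most $G$, so $\eta_k\to0$.

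The sets $\mathcal L(x^k)$ are nonempty, closed and nested. By Lemma 2.2 and (A2), their diameters are at most $6\eta_k/\sqrt\alpha$ for large $k$. Since $X$ is complete, they have exactly one common point $x^*$, and $x^k\to x^*$. Any $y\in D$ with $f(y)\le f(x^*)$ lies in all these sets and therefore equals $x^*$. So $x^*$ is the unique minimum point. ∎

This proves [2, Theorem 2.4], with an explicit threshold for $\varepsilon$. The inclusion $x^k+\lambda d^k\in D$, a hypothesis in [2], has been derived along the way.

**Remark 1.** The first inequality in (2.5) is the descent estimate of [2, Theorem 2.2 and Corollary 2.3]. The cubic in it has derivative $1-\lambda-h\lambda^2/2$ and is therefore maximal at

$$\bar\lambda=\frac2{1+\sqrt{1+2h}}\le1,$$

the optimal damping factor of [2]. From $1+2h\le1+\frac83h\le\frac43(1+2h)$ we get $\Lambda/2\le\bar\lambda\le\Lambda/\sqrt3$. As $\Lambda\ge2\varepsilon_0$, this factor lies in the range of Theorem 2.3 whenever $\varepsilon\le\frac45\varepsilon_0$.

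**Remark 2.** The positivity hypothesis of [2] might also be read pointwise, with $\alpha$ in (A2) depending on $x$. The convergence statement still holds if, as in [2], $X$ is reflexive and $\mathcal L_0$ is bounded. A continuous convex functional attains its minimum on a nonempty closed bounded convex subset of a reflexive space, so a minimum point $x^*$ exists. The two lemmas and (2.7) do not involve the size of $\alpha$. Hence $r_k:=\|x^*-x^k\|_{x^k}\le3\eta_k$ for large $k$, and $\eta_k\to0$. By (A3),

$$\|x^*-x^k\|_{x^*}^2\le r_k^2+\omega r_k^3\to0,$$

and positivity at the single point $x^*$ gives convergence in norm. Under either reading $X$ must be isomorphic to a Hilbert space, here as in [2].

## 3 Rate of Convergence

Linear rates are known for particular damping rules, see [3, Section 7] and [8]. The two lemmas give one for the whole range of Theorem 2.3, with affine conjugate constants only.

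**Corollary 3.1** *Under the assumptions of Theorem 2.3, let $M:=\max(1,3\omega^2G)$. Then, for all $k\ge0$,*

$$f(x^{k+1})-f(x^*)\ \le\ \Big(1-\frac{\varepsilon}{6M(1+\bar\delta^2)}\Big)\big(f(x^k)-f(x^*)\big).$$

**Proof.** If $3\omega\eta_k<1$, then convexity, (2.1) and Lemma 2.2 give

$$f(x^k)-f(x^*)\le\langle F(x^k),x^k-x^*\rangle\le3\eta_k^2.$$

Otherwise $f(x^k)-f(x^*)\le G\le9\omega^2G\,\eta_k^2$. In both cases $f(x^k)-f(x^*)\le3M\eta_k^2$, and (2.7) completes the proof. ∎

## Conclusion

Under the assumptions of Deuflhard and Weiser, global convergence of damped Newton–Galerkin methods follows from a single Taylor estimate, convexity and completeness. The argument is the same in finite and infinite dimension, and for exact and inexact corrections. The threshold for $\varepsilon$ depends on the problem only through the affine conjugate number $\omega^2G$.
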